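# Exact Seat Allocation and the Threshold of Relevance under the Jefferson–D'Hondt Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a party can be if the seat allocation formula of Flis, Słomczyński, and Stolicki is to give the expected Jefferson–D'Hondt seat counts exactly, for one absolutely continuous distribution of district vote shares and all district magnitudes from $m$ to $Tm$. We prove that, for any fixed number of parties and $m\to\infty$, the answer is asymptotic to the known threshold of relevance, about $1/(2m)$, if and only if $T\le5$. For $5\le T<35/6$ it is asymptotic to $15/((35-T)m)$. For unbounded magnitudes it is asymptotic to $\nu/(\pi m)$, where $\nu\approx2.0061$ is the fundamental eigenvalue of the ice-fishing problem of hydrodynamics. For two parties and every $m\ge1$, we also find all vote densities that make the formula exact at every magnitude from $m$ on.

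**Keywords:** apportionment, Jefferson–D'Hondt method, seat bias, natural threshold, Möbius inversion

## 1. Introduction

The **Jefferson–D'Hondt method**, proposed by Jefferson in 1792 and by D'Hondt ninety years later, is one of the standard rules of proportional representation. It multiplies all vote shares by a common number and rounds the products down, the multiplier being chosen so that every seat is filled. Most countries using it apply it separately in districts of different magnitudes.

Flis, Słomczyński, and Stolicki [8] proposed a **seat allocation formula** for the aggregate outcome. If $n$ relevant parties have vote shares $p_1,\dots,p_n$ and the mean district magnitude is $\bar m$, the predicted seat shares are
$$q_i=p_i\Big(1+\frac{n}{2\bar m}\Big)-\frac1{2\bar m}.\tag{1.1}$$
Boratyn, Słomczyński, and Stolicki [1] derived (1.1) from assumptions on rounding residuals and multipliers. They also studied a probabilistic model in which district vote shares are drawn from a fixed distribution, independently of the magnitudes. In their account, the domain of the formula ends at the **threshold of relevance** $1/(2\bar m+n)$, below which (1.1) is negative.

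Is negativity the only obstruction? In other words, if every party is relevant, is there *any* vote distribution for which the formula is right? For a single magnitude there is (Proposition 2.3). But (1.1) is meant to apply however the magnitudes are distributed, so one vote distribution has to serve a whole range of them, say from $m$ to $Tm$. We call the infimum of the vote shares compatible with this requirement the **threshold of exactness**.

We show that, for fixed $n$ and $m\to\infty$, its ratio to $1/(2m+n)$ tends to
$$1\quad\text{for }1<T\le5,\qquad \frac{30}{35-T}\quad\text{for }5\le T<\frac{35}6,\qquad \frac{2\nu}{\pi}\approx1.277\quad\text{for }T=\infty.\tag{1.2}$$
The ratio is non-decreasing in $T$. Thus relevance is asymptotically the only obstruction precisely when the largest magnitude is at most five times the smallest. The number five comes from the inequality $1-\frac12-\frac13-\frac15<0$. The constant $\nu$ is defined in (5.1).

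Sec. 2 introduces exact vote distributions and an extremal problem for rounding residuals, and Sec. 3 reviews earlier work. In Sec. 4 we prove that the extremal problem governs the threshold of exactness for any number of parties (Theorem 1). In Sec. 5 we solve it in the ranges listed in (1.2) (Theorem 2). Sec. 6 gives non-asymptotic results for two parties (Theorem 3).

**Notation.** Let:

- $n\ge2$ be the *number of parties* and $\Delta_n$ the *unit simplex*, with the permutation-invariant measure $dx_1\cdots dx_{n-1}$;
- $\mathbf P=(P_1,\dots,P_n)$ be the random *vector of district vote shares*, and $\mathbf p:=\mathbb E\mathbf P$;
- $k$ denote a *district magnitude*, always a positive integer, and $m$ the *smallest magnitude* considered;
- $\{x\}$ be the fractional part of $x$, and $\psi(x):=\{x\}-\frac12$ the *centered rounding residual*;
- $\mu$ be the *Möbius function*;
- $\hat f(\xi):=\int f(x)e^{-2\pi i\xi x}dx$ and $\operatorname{sinc}x:=\sin(\pi x)/(\pi x)$.

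## 2. The Jefferson–D'Hondt Method and Exactness

### 2.1. Exact Vote Distributions

A *vote distribution* is an absolutely continuous probability distribution on $\Delta_n$. We may therefore assume that vote shares are positive and have irrational ratios, which excludes ties. A function on $\Delta_n$ is *regular* if it is continuously differentiable and vanishes on the faces. A vote distribution is regular if its density is. This is the class considered in [1, Sec. 5].

At magnitude $k$ and vote shares $\mathbf x$, the $i$-th party receives $s_i(k,\mathbf x)=\lfloor ux_i\rfloor$ seats, where the *multiplier* $u$ is any number for which these counts sum to $k$. Clearly $k\le u<k+n$. The error of the formula is
$$e_i(k,\mathbf x):=s_i(k,\mathbf x)-\Big(k+\frac n2\Big)x_i+\frac12=\Big(u-k-\frac n2\Big)x_i-\psi(ux_i).\tag{2.1}$$
For an integrable function $F$ on $\Delta_n$, put $\mathcal E_i(k;F):=\int e_i(k,\cdot)F$.

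**Definition 2.1** (Exactness). A vote distribution is *exact on* a set $I$ if $\mathbb Ee_i(k,\mathbf P)=0$ for every party $i$ and every magnitude $k\in I$. The *threshold of exactness* $\tau_n(m,T)$ is the infimum of $p_1$ over vote distributions exact on $[m,Tm]$. For $T=\infty$ this interval means $[m,\infty)$.

In the model of [1], districts are independent copies of $(M,\mathbf P)$, where the magnitude $M$ is independent of $\mathbf P$ and has finite mean $\bar m$. As the number of districts grows, the aggregate seat share converges almost surely to the right side of (1.1) plus $\mathbb Ee_i(M,\mathbf P)/\bar m$. Hence exactness on $I$ says that (1.1) holds in this limit for every such distribution of magnitudes on $I$.

**Observation 2.2.** The errors $\mathcal E_i(k;F)$ are linear in $F$ and sum to zero over $i$. They therefore all vanish if $F$ is symmetric in all coordinates. They also all vanish if $F$ is symmetric in $x_2,\dots,x_n$ and $\mathcal E_1(k;F)=0$.

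**Proposition 2.3.** *A vector $\mathbf p\in\Delta_n$ is the mean of a vote distribution exact on $\{k\}$ if and only if $\min_ip_i\ge1/(2k+n)$.*

*Proof.* Necessity follows from $s_i\ge0$. The stated condition defines a simplex whose vertices are the permutations of $(2k+1,1,\dots,1)/(2k+n)$. Near a vertex, $k+n/2$ is a multiplier and one party takes all seats. The errors are thus affine there and vanish at the vertex, so a small bump with its mean at the vertex is exact. Mixtures of these bumps give the whole simplex. ∎

**Lemma 2.4.** *Let $R(u):=\sum_{l=2}^{n-1}\{ux_l\}$. Then*
$$s_1(k,\mathbf x)=\big|\{j\ge1:\ R(j/x_1)>j/x_1-k-1\}\big|.$$

*Proof.* The first party gains its $j$-th seat at the multiplier $u=j/x_1$. The total number of seats at that multiplier is the integer $u-R(u)-\{ux_n\}$, which equals $\lfloor u-R(u)\rfloor$. It is at most $k$ if and only if $u-R(u)<k+1$. ∎

### 2.2. Balanced Rounding Residuals

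If a party has vote share $Z/m$ and the magnitude is about $tm$, its rounding residual is about $\{tZ\}$. This suggests the following problem.

**Definition 2.5** (Balanced variables). Let $1<T\le\infty$. A random variable $Z\ge0$ is *$T$-balanced* if $\mathbb E\psi(tZ)=0$ for all $t\in[1,T)$. Put
$$\kappa(T):=\inf\{\mathbb EZ:\ Z\text{ is }T\text{-balanced}\}.$$

The function $\kappa$ is non-decreasing, and $\kappa\ge\frac12$ because $Z\ge\{Z\}$. We write $\kappa(T+)$ for its right limit, with $\kappa(\infty+):=\kappa(\infty)$.

For an integrable function $f$ on $[0,\infty)$ and $t>0$, the boundedly convergent Fourier series of $\psi$ gives
$$\Phi_f(t):=\int_0^\infty\psi(tz)f(z)\,dz=-\sum_{d\ge1}\frac1{\pi d}\int_0^\infty f(z)\sin(2\pi dtz)\,dz.\tag{2.2}$$
In the opposite direction, Davenport [5] proved that
$$\sum_{d\ge1}\frac{\mu(d)}d\,\psi(dx)=-\frac{\sin2\pi x}{\pi}\quad\text{uniformly over irrational }x.\tag{2.3}$$

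**Lemma 2.6.** *Let $Z_j\ge0$ and $\mathbb EZ_j\le\theta<\infty$. Suppose that for every $t\in(1,T)$ there are positive random variables $t_j$, converging uniformly to $t$, such that $\mathbb E\psi(t_jZ_j)\to0$. Then $\kappa(T)\le\theta$.*

*Proof.* By tightness, a subsequence of $(Z_j)$ converges in distribution to some $Z\ge0$ with $\mathbb EZ\le\theta$. Along it, $t_jZ_j$ converges in distribution to $tZ$. The restriction of $\psi$ to $[0,\infty)$ is bounded and is continuous except at positive integers. For all but countably many $t$, the variable $tZ$ almost surely avoids those points, so $\mathbb E\psi(tZ)=0$. Since $t\mapsto\mathbb E\psi(tZ)$ is right-continuous, $Z$ is $T$-balanced. ∎

**Proposition 2.7.** *For $0\ne\varphi\in H^1(\mathbb R)$, let*
$$J(\varphi):=\int_{\mathbb R}z^2|\hat\varphi(z)|^2dz\Big/\int_{\mathbb R}|z|\,|\hat\varphi(z)|^2dz.$$
*If $\varphi\in C_c^\infty(-\frac12,\frac12)$ is real and nonzero, a variable with density proportional to $z|\hat\varphi(z)|^2$ on $[0,\infty)$ is $\infty$-balanced and has mean $J(\varphi)$. Moreover, $\kappa(\infty)$ is the infimum of $J$ over these $\varphi$, or equivalently over $H^1_0(-\frac12,\frac12)\setminus\{0\}$.*

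*Proof.* The function $z|\hat\varphi(z)|^2$ is odd and Schwartz, and its Fourier transform is supported in $(-1,1)$. The first assertion thus follows from (2.2).

Conversely, let $Z$ be $\infty$-balanced with finite mean. The average of $\mathbb E\psi(tZ)$ over $t\in[1,L]$ tends to $-\frac12\Pr(Z=0)$ as $L\to\infty$, so $Z>0$ almost surely. Hence $tZ$ is almost surely irrational for all but countably many $t$. By (2.3) and continuity, $\mathbb E\sin(2\pi tZ)=0$ for all $t\ge1$.

The difference between the laws of $Z$ and $-Z$ therefore has a Fourier transform supported in $[-1,1]$. It follows that it has a density $f$ which is odd and entire of exponential type at most $2\pi$. On $(0,\infty)$, $f$ is the density of $Z$.

Krein's factorization theorem (see [3, Lemma 13]) states that an entire function of type at most $2\pi$, non-negative and integrable on $\mathbb R$, equals $|g|^2$ there for some entire $g$ of type at most $\pi$. We apply it to $f(z)/z$. By the Paley–Wiener theorem, $f(z)=z|\hat\varphi(z)|^2$ for some $\varphi\in L^2$ supported in $[-\frac12,\frac12]$. Since $\int z^2|\hat\varphi|^2=2\mathbb EZ<\infty$, we have $\varphi\in H_0^1(-\frac12,\frac12)$ and $J(\varphi)=\mathbb EZ$.

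Finally, both quadratic forms in $J$ are continuous on $H^1$. Having even weights, they split over the real and imaginary parts of $\varphi$. Real test functions therefore give the same infimum. ∎

## 3. Prior Research on Seat Bias

For uniformly distributed vote shares, the expected bias of the parties ranked by size was studied by Schuster et al. [14] and by Drton and Schwingenschlögl [7]. For an arbitrary fixed vote distribution, the limit theorems of Heinrich, Pukelsheim, and Schwingenschlögl [9] imply that $\mathbb Ee_i(k,\mathbf P)\to0$ as $k\to\infty$; see also [13] and [11, Sec. 6]. Janson [11] obtained the same bias for fixed, rationally independent vote shares and a large random magnitude. We follow him in inspecting the residuals at the moment when a party gains a seat (Lemma 2.4). The sum of $n-2$ uniform variables in Lemma 4.4 also appears in his limit law [11, Thm. 3.7].

Those theorems keep the party sizes fixed as the magnitude grows, so they do not cover vote shares of order $1/m$. The approach of [1] gives equality at finite magnitude, but under an assumption on the multipliers (their **A1**) whose exact validity in the probabilistic model is left open there. The threshold of relevance continues to serve as the cutoff in applications [2]. We know of no earlier study of the vote shares for which exactness over a range of magnitudes is possible.

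Several of our tools come from other fields. Loxton and Sanders [12] used Möbius inversion to study functions integrated exactly by equidistant quadrature rules, and Theorem 3(a) is a statement of that kind. The finite-range lower bound in Sec. 5 uses the step function from Chebyshev's estimates for primes [4]. The infimum of $J$ is one of the Paley–Wiener embedding constants of Carneiro et al. [3]. The ice-fishing problem concerns the oscillations of a liquid under a rigid sheet with a strip-shaped opening. Its eigenvalues were computed by Davis [6] and by Henrici, Troesch, and Wuytack [10]. We take the numerical value of $\nu$ from [15, Table 1], and no proof depends on it.

## 4. The Exactness Theorem

Our main result says that, for large magnitudes, the problem in Definition 2.5 accounts for the obstructions to exactness, whatever the number of parties.

**Theorem 1.** *Fix $n\ge2$, $T\in(1,\infty]$, and $\varepsilon>0$. There exist $\delta>0$ and $m_0$ such that for every $m\ge m_0$:*

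*(a) if a vote distribution has $p_i\le(\kappa(T)-\varepsilon)/m$ for some party $i$, then $|\mathbb Ee_i(k,\mathbf P)|\ge\delta$ for some magnitude $k\in[m,Tm]$;*

*(b) every $\mathbf p\in\Delta_n$ with $\min_ip_i\ge(\kappa(T+)+\varepsilon)/m$ is the mean of a regular vote distribution exact on $[m,Tm]$.*

**Corollary 4.1.** *For every $n\ge2$ and $T\in(1,\infty]$,*
$$\kappa(T)\le\liminf_{m\to\infty}m\,\tau_n(m,T)\le\limsup_{m\to\infty}m\,\tau_n(m,T)\le\kappa(T+).$$
*The outer terms coincide for $T=\infty$ and for all but countably many finite $T$.*

Part (b) requires three lemmas. We first smooth a nearly optimal balanced variable, then build from it an almost exact vote distribution, and finally remove the remaining error.

**Lemma 4.2.** *Let $1<T_1<T_2<\infty$ and $\theta>\kappa(T_2)$. There is a probability density $f$ on $[0,\infty)$, with mean less than $\theta$, which is the restriction of an odd Schwartz function and satisfies $\Phi_f=0$ on $[1,T_1]$.*

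*Proof.* Take a $T_2$-balanced $Z$ with $\mathbb EZ<\theta$. Let $Y$ be independent of $Z$, with a smooth density supported in $[1,1+\eta]$, where $(1+\eta)T_1<T_2$ and $(1+\eta)\mathbb EZ<\theta$. The function $\Psi(x):=\mathbb E\psi(xY)$ is affine for small $x\ge0$. By (2.2), it is smooth for $x>0$ and decreases rapidly, together with its derivatives. In particular, $\Psi(x)$ and $x\Psi'(x)$ are bounded and continuous on $[0,\infty)$.

Let $Z_N:=\min(\max(Z,1/N),N)$, and let $f_N\in C_c^\infty(0,\infty)$ be the density of $YZ_N$. By dominated convergence,
$$\Phi_{f_N}(t)=\mathbb E\Psi(tZ_N)\longrightarrow\mathbb E\Psi(tZ)=0\quad\text{in }C^1[1,T_1].$$
Extend the restriction of $\Phi_{f_N}$ to $[1,T_1]$ to a function $\phi_N\in C_c^\infty(\frac12,2T_1)$, in such a way that $\|\phi_N\|_{C^1}\to0$. Put
$$G_N(t):=\sum_{d\le2T_1}\mu(d)\phi_N(t/d),\qquad h_N(z):=z^{-2}G_N'(1/z).$$
The smooth functions $h_N$ are supported in $K:=[1/(4T_1^2),2]$, have integral zero, and tend uniformly to zero. Also $\int_{1/t}^\infty h_N=G_N(t)$. For $t\le T_1$, Möbius inversion gives
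$$\int\lfloor tz\rfloor h_N(z)\,dz=\sum_{j\ge1}G_N(t/j)=\phi_N(t),$$
since $\phi_N(t/(jd))=0$ when $jd\ge2T_1$. Thus $\Phi_{h_N}(t)=c_Nt-\phi_N(t)$, where $c_N:=\int zh_N\to0$.

Fix a smooth $h$ supported in $K\cap(0,1/T_1)$ with $\int h=0$ and $\int zh=1$. Then $\Phi_h(t)=t$ for $t\le T_1$. Fix also an even bump $\varphi\ge0$ supported in $[-\frac1{16},\frac1{16}]$, so that $\hat\varphi>0$ on $K$. For suitable $\epsilon_N\to0$, the function
$$f_N+h_N-c_Nh+\epsilon_Nz|\hat\varphi(z)|^2$$
is non-negative on $[0,\infty)$. By the above and Proposition 2.7, its transform $\Phi$ vanishes on $[1,T_1]$. Its integral tends to $1$, and its first moment tends to $\mathbb E(YZ)<\theta$. It remains to take $N$ large and normalize. ∎

**Lemma 4.3.** *Let $f$ be a probability density on $[0,\infty)$, with mean $\theta$, which is the restriction of an odd Schwartz function. Suppose that $\Phi_f=0$ on $[1,T_1)$, where $T_1>T$ or $T_1=T=\infty$. Then for large $m$ there is a regular probability density $F_m$, symmetric in $x_1,\dots,x_{n-1}$, such that*
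$$p_1=\frac{\theta+o(1)}m,\qquad \mathcal E_i(k;F_m)=O(mk^{-3})\quad\text{for all }i\text{ and all }k\in[m,Tm].$$
*The implied constant does not depend on $m$ or $k$.*

*Proof.* Choose a smooth cutoff $0\le\lambda\le1$ equal to $1$ on $[0,1/(2n)]$ and to $0$ on $[1/n,\infty)$. Let $P_1,\dots,P_{n-1}$ be independent with density
$$f_m(x):=c_m\,mf(mx)\lambda(x),\qquad x\ge0,$$
where $c_m\to1$ is the normalizing constant. Put $P_n:=1-\sum_{l<n}P_l$, so that $P_n\ge1/n$. The joint density $F_m$ is regular, and $mp_1\to\theta$. We need two estimates.

First, the functions $r_m(x):=mf(mx)(1-\lambda(x))$, extended by zero to $x<0$, form a bounded family in the Schwartz space. For $m<u<T_1m$ we have $\Phi_{f_m}(u)=-c_m\Phi_{r_m}(u)$. Hence (2.2) gives
$$|\Phi_{f_m}(u)|+|\Phi_{f_m}'(u)|=O(u^{-3})\qquad(m<u<T_1m).\tag{4.1}$$

Second, the function $v(x):=xf_m(x)$ on $[0,\infty)$ satisfies $v(0)=v'(0)=0$ and $|v''(0)|+\|v'''\|_1=O(m^2)$. Three integrations by parts show that the derivative of $\hat f_m$ is $O(m^2|\xi|^{-3})$. The density of $\{uP_1\}$ is $\sum_{d\in\mathbb Z}\hat f_m(du)e^{2\pi idy}$, so its derivative with respect to $u$ is $O(m^2u^{-3})$, uniformly in $y$. By independence, $R(u)=\sum_{l=2}^{n-1}\{uP_l\}$ therefore satisfies
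$$d_{\mathrm{TV}}\big(R(k+1+y),R(k+1)\big)=O(m^2k^{-3})\qquad(0\le y\le n-2),\tag{4.2}$$
where $d_{\mathrm{TV}}$ is the total variation distance between the laws.

Now put
$$A(u):=\sum_{j\ge1}\Pr(j/P_1\le u)=\mathbb E\lfloor uP_1\rfloor=up_1-\tfrac12-\Phi_{f_m}(u).$$
Since $R$ is independent of $P_1$ and takes values in $[0,n-2]$, Lemma 2.4 yields
$$\mathbb Es_1(k,\mathbf P)=A(k+1)+\int_0^{n-2}\Pr\big(R(k+1+y)>y\big)\,A'(k+1+y)\,dy.$$
For large $m$ and $k\in[m,Tm]$, all arguments of $A$ here lie in $(m,T_1m)$. By (4.1), (4.2), and $p_1=O(1/m)$,
$$\mathbb Es_1(k,\mathbf P)=(k+1)p_1-\tfrac12+p_1\,\mathbb ER(k+1)+O(mk^{-3}).$$
By (4.1) again, $\mathbb ER(k+1)=(n-2)/2+O(k^{-3})$. This proves the claim for $i=1$. It follows for $i<n$ by symmetry, and for $i=n$ because the errors sum to zero. ∎

**Lemma 4.4.** *For a real sequence $\mathbf b=(b_k)_{k\ge m}$, put $\|\mathbf b\|:=\sup_kk^3|b_k|$. If $m$ is large enough in terms of $n$ and $\|\mathbf b\|<\infty$, there is a regular function $H\ge0$, symmetric in $x_2,\dots,x_n$, such that*
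$$\mathcal E_1(k;H)=b_k\quad\text{for all }k\ge m,\qquad\int H=O\big(m^{-5/2}\|\mathbf b\|\big).$$
*The implied constant depends only on $n$.*

*Proof.* *Step 1: reduction to one variable.* Fix a probability density $w\in C_c^\infty(0,1/(8n))$. For $g\in C^1[0,1]$ supported in $[0,\frac45]$ with $g(0)=0$, the function
$$H_g(\mathbf x):=g(x_1)\,w(x_2)\cdots w(x_{n-1})$$
is regular. Let $S$ be a sum of $n-2$ independent uniform variables on $[0,1]$. If $x_2,\dots,x_{n-1}$ are independent with density $w$, each $\{ux_l\}$ has density $\sum_d\hat w(du)e^{2\pi idy}=1+O(u^{-3})$. Hence $d_{\mathrm{TV}}(R(u),S)=O(u^{-3})$.

For fixed $x_1$, replacing $R$ by $S$ in Lemma 2.4 affects only those $j$ with $j/x_1\in[k+1,k+n-1]$, and there are at most $n-1$ of them. After the replacement, the count equals $\lfloor x_1(k+1+S)\rfloor$ almost everywhere. Put $\omega_k:=k+n/2$, which is the mean of $k+1+S$. Then
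$$\mathcal E_1(k;H_g)=-\int_0^1g(x)\,\mathbb E\psi\big(x(k+1+S)\big)\,dx+O(k^{-3}\|g\|_1).$$
Expanding $\psi$ in its Fourier series, we obtain
$$\mathcal E_1(k;H_g)=\sum_{d\ge1}\frac1{\pi d}\int_0^1g(x)\operatorname{sinc}(dx)^{n-2}\sin(2\pi d\omega_kx)\,dx+O(k^{-3}\|g\|_1).\tag{4.3}$$

*Step 2: an approximate inverse.* Choose an even smooth probability density $\beta\le4$ supported in $[-\frac14,\frac14]$, and put $\chi:=\mathbf 1_{[-1/2,1/2]}*\beta$. Then $\chi$ is supported in $[-\frac34,\frac34]$. Its transform $\hat\chi=\hat\beta\cdot\operatorname{sinc}$ equals $1$ at zero and vanishes at the other integers. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_{j\in\mathbb Z}|\hat\chi(\xi-j)|\le\|\beta\|_2\le2\qquad(\xi\in\mathbb R).\tag{4.4}$$
For $\mathbf a=(a_l)_{l\ge m}$ with $\|\mathbf a\|<\infty$, define
$$g_{\mathbf a}(x):=4\pi\chi(x)\operatorname{sinc}(x)^{2-n}\sum_{l\ge m}a_l\sin(2\pi\omega_lx).$$
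This function is of class $C^1$ and vanishes at zero. Since the sines are orthogonal on $[0,1]$,
$$\|g_{\mathbf a}\|_1=O\big(m^{-5/2}\|\mathbf a\|\big).\tag{4.5}$$

Let $Y_d$ be a sum of $n-2$ independent variables, each uniform on the $d$ points $-\frac{d-1}2,-\frac{d-3}2,\dots,\frac{d-1}2$. Then
$$\big(\operatorname{sinc}(dx)/\operatorname{sinc}x\big)^{n-2}=\mathbb Ee^{2\pi ixY_d}.$$
By the symmetry of $Y_d$ and the product formula for sines, the sum in (4.3) for $g=g_{\mathbf a}$ equals
$$\sum_{d\ge1}\frac1d\,\mathbb E\,G(d\omega_k+Y_d),\qquad G(\xi):=\sum_{l\ge m}a_l\big(\hat\chi(\xi-\omega_l)-\hat\chi(\xi+\omega_l)\big).$$
The term $d=1$ is $G(\omega_k)=a_k$, because $\omega_k\pm\omega_l$ are integers.

To bound the other terms, let $\xi\ge m$. By (4.4), the summands $a_l\hat\chi(\xi-\omega_l)$ with $l\ge0.9\xi$ contribute at most $2(0.9\xi)^{-3}\|\mathbf a\|$ to $|G(\xi)|$. The remaining summands contribute $O(\xi^{-4}\|\mathbf a\|)$, since $\hat\chi$ is Schwartz. Thus $|G(\xi)|\le3\xi^{-3}\|\mathbf a\|$ for large $m$. As $d\omega_k+Y_d\ge dk$, the terms $d\ge2$ add up, in absolute value, to at most
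$$3k^{-3}\|\mathbf a\|\sum_{d\ge2}d^{-4}\le\tfrac14k^{-3}\|\mathbf a\|.$$

By (4.3) and (4.5), the linear map $\mathbf a\mapsto(\mathcal E_1(k;H_{g_{\mathbf a}}))_{k\ge m}$ is therefore within $\frac14+O(m^{-5/2})\le\frac12$ of the identity in operator norm. Hence it maps some $\mathbf a$ with $\|\mathbf a\|\le2\|\mathbf b\|$ to $\mathbf b$.

*Step 3: positivity.* The function $|g_{\mathbf a}(x)|/x$ extends continuously to zero. Approximating it from above by a smooth function and multiplying by $x$, we find a smooth $g^*\ge|g_{\mathbf a}|$, supported in $[0,\frac45]$, with $g^*(0)=0$ and $\|g^*\|_1\le2\|g_{\mathbf a}\|_1$. Consider
$$H_{g_{\mathbf a}}+\sum_\sigma H_{g^*}\circ\sigma,$$
where $\sigma$ runs over all permutations of the coordinates. This function is regular and non-negative. By Observation 2.2, it has the same errors as $H_{g_{\mathbf a}}$. Averaging it over the permutations of $x_2,\dots,x_n$ preserves $\mathcal E_1$ and yields $H$. The bound on $\int H$ follows from (4.5). ∎

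*Proof of Theorem 1.* (a) Suppose the claim fails. After relabeling the parties, there are $m_j\to\infty$ and vote share vectors $\mathbf P^j$ such that $Z_j:=m_jP_1^j$ has mean at most $\kappa(T)-\varepsilon$, while $|\mathbb Ee_1(k,\mathbf P^j)|<1/j$ for all $k\in[m_j,Tm_j]$.

Fix $t\in(1,T)$. Let $U_j$ be the smallest multiplier for $\mathbf P^j$ at magnitude $\lceil tm_j\rceil$, so that $t_j:=U_j/m_j\to t$ uniformly. For large $j$, (2.1) gives
$$|\mathbb E\psi(t_jZ_j)|\le\frac1j+\frac n2\,\mathbb EP_1^j\longrightarrow0.$$
Lemma 2.6 now yields $\kappa(T)\le\kappa(T)-\varepsilon$. This is impossible, since $\kappa(T)$ is finite by Proposition 2.7.

(b) By Lemma 4.2 if $T<\infty$, and by Proposition 2.7 if $T=\infty$, there is a density satisfying the hypotheses of Lemma 4.3 with mean $\theta<\kappa(T+)+\varepsilon$. Let $F$ be the resulting density $F_m$ with the labels $1$ and $n$ exchanged. Put $b_k:=-\mathcal E_1(k;F)$ for $k\in[m,Tm]$, and $b_k:=0$ for larger $k$. Then $\|\mathbf b\|=O(m)$, so Lemma 4.4 provides a function $H$ with $\int H=O(m^{-3/2})$.

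By Observation 2.2, the regular density $(F+H)/\int(F+H)$ is exact on $[m,Tm]$. Since $\int H=o(1/m)$, parties $2,\dots,n$ have a common mean vote share $p_*=(\theta+o(1))/m$ under it. The means of its permuted copies are the vertices of the simplex $\{\mathbf p\in\Delta_n:\min_ip_i\ge p_*\}$. Mixtures of these copies are regular and exact, and they realize every point of that simplex. Finally, $p_*<(\kappa(T+)+\varepsilon)/m$ for large $m$. ∎

**Remark 4.5.** At a fixed magnitude $k$, the probabilistic form of assumption **A1** in [1, Sec. 5] asks for a multiplier $U$ with $\mathbb E\{UP_i\}=\frac12$ and $\operatorname{Cov}(P_i,U)=0$ for all $i$. It gives $\mathbb Es_i=p_i\mathbb EU-\frac12$, and summing over $i$ gives $\mathbb EU=k+n/2$. Thus it implies exactness at $k$. In the situation of Theorem 1(a), no choice of multipliers satisfies it at every magnitude in $[m,Tm]$.

## 5. Evaluation of the Constant $\kappa(T)$

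The fundamental eigenvalue $\nu$ of the ice-fishing problem, for a strip of half-width one, is given by
$$\frac1\nu=\sup_w\ \frac1\pi\int_{-1}^1\!\int_{-1}^1w(x)w(y)\log\frac1{|x-y|}\,dx\,dy,\tag{5.1}$$
where $w$ runs over real functions with $\int w=0$ and $\int w^2=1$ [10, 15].

**Theorem 2.** *We have:*

*(a) $\kappa(T)=\frac12$ for $1<T\le5$;*

*(b) $\kappa(T)=15/(35-T)$ for $5\le T\le35/6$;*

*(c) $\lim_{T\to\infty}\kappa(T)=\kappa(\infty)=\nu/\pi$.*

Together with Corollary 4.1, this gives (1.2). By monotonicity, it also gives $\kappa(T)>\frac12$ for every $T>5$.

*Proof.* Part (a) follows from (b) at $T=5$, since $\kappa$ is non-decreasing and at least $\frac12$.

*Lower bound in (b).* Let
$$C(x):=\lfloor x\rfloor-\lfloor x/2\rfloor-\lfloor x/3\rfloor-\lfloor x/5\rfloor.$$
This function equals $0$ on $[0,1)$ and $1$ on $[1,6)$. Chebyshev's function $C(x)+\lfloor x/30\rfloor$ has period $30$ and takes only the values $0$ and $1$. We claim that
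$$C(5z)-C(tz)\le\lfloor z\rfloor\qquad(z\ge0,\ 5\le t\le6).\tag{5.2}$$
For $z<1$, both arguments lie in $[0,6)$, where $C$ is non-decreasing. For $z\ge1$, the left side is at most $1+\lfloor tz/30\rfloor\le1+\lfloor z/5\rfloor\le\lfloor z\rfloor$.

Let $Z$ be $T$-balanced with finite mean $\theta$, and let $5<t<T$. Then $\mathbb E\lfloor uZ\rfloor=u\theta-\frac12$ for $1\le u<T$. Hence $\mathbb EC(uZ)=1-u\theta/30$ for $5\le u<T$. Taking expectations in (5.2), we obtain
$$\frac{(t-5)\theta}{30}\le\theta-\frac12,$$
that is, $\theta\ge15/(35-t)$. Now let $t\nearrow T$. For $T=5$ the bound is just $\kappa\ge\frac12$.

*Upper bound in (b).* Put $\theta:=15/(35-T)$ and
$$b:=\theta\,\mathbf 1_{[1,\infty)}+\frac\theta5\,\mathbf 1_{[5/6,\,T/6)},\qquad g(t):=\sum_{d\ge1}\frac{\mu(d)}d\,b(t/d)\quad(0<t<T).$$
Since $T\le35/6$, only $d\le6$ contribute. We distinguish three ranges:

- on $(0,1)$, $g=b\ge0$;
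- on $[1,5)$, $g\ge\theta(1-\frac12-\frac13-\frac1{25})>0$;
- on $[5,T)$, $g=\theta(1-\frac12-\frac13-\frac15+\frac1{30})=0$.

Integrating term by term over $(0,5)$, we find
$$\int g=\theta\Big(\frac{11}6-\frac{T-5}{15}\Big)=1-\frac\theta6,\qquad\int\frac{g(t)}t\,dt=\theta(1-\gamma),$$
where
$$\gamma:=1-\log5+\frac12\log\frac52+\frac13\log\frac53+\frac1{150}\log\frac T5\in(0.018,\,0.021).$$

Define $Z$ by letting $1/Z$ have density $g$ on $(0,T)$, and setting $Z=6\gamma$ with the remaining probability $\theta/6$. Then $\mathbb EZ=\theta$ and $6\gamma<1/T$. Möbius inversion gives $\sum_jg(y/j)/j=b(y)$ for $y<T$. Therefore, for $1\le t<T$,
$$\mathbb E\lfloor tZ\rfloor=\sum_{j\ge1}\int_0^{t/j}g=\int_0^tb=\theta(t-1)+\frac{\theta(T-5)}{30}=\theta t-\frac12.$$
Thus $Z$ is $T$-balanced.

*Part (c).* Let $Z_j$ be $j$-balanced with $\mathbb EZ_j\le\kappa(j)+\varepsilon$. Lemma 2.6, applied with $t_j=t$, gives $\kappa(\infty)\le\lim_{T\to\infty}\kappa(T)+\varepsilon$. The first equality follows by monotonicity.

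The functions $w\in L^2(-1,1)$ with integral zero are the derivatives of the functions $\varphi\in H_0^1(-1,1)$. For $w=\varphi'$, the Fourier expression for the logarithmic energy gives
$$\frac1\pi\iint w(x)w(y)\log\frac1{|x-y|}\,dx\,dy=\int\frac{|\hat w(z)|^2}{2\pi|z|}\,dz=2\pi\int|z|\,|\hat\varphi(z)|^2dz,$$
while $\int w^2=4\pi^2\int z^2|\hat\varphi|^2$. The infimum of $J$ over $H_0^1(-1,1)$ is therefore $\nu/(2\pi)$. Halving the interval doubles it, so $\kappa(\infty)=\nu/\pi$ by Proposition 2.7. ∎

**Remark 5.1.** By Theorems 1(a) and 2(c), the obstruction for $T=\infty$ already appears at magnitudes comparable to $m$. For fixed $n$ and $\varepsilon>0$, there are $T<\infty$ and $\delta>0$ such that, for large $m$, any party with $p_i\le(\nu/\pi-\varepsilon)/m$ is mispredicted by at least $\delta$ seats per district at some magnitude in $[m,Tm]$.

**Remark 5.2.** We have not evaluated $\kappa(T)$ for $35/6<T<\infty$, nor shown that it is right-continuous for $35/6\le T<\infty$. The proof of Theorem 1 gives no explicit value of $m_0$.

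## 6. Two Parties and Small Magnitudes

For $n=2$, the number $k+1$ is almost surely a multiplier, so $e_1(k,\mathbf P)=-\psi((k+1)P_1)$. This leads to results valid for every $m$. Write $\tau_m:=\tau_2(m,\infty)$.

**Theorem 3.** *Let $n=2$ and $m\ge1$, and let $f$ denote the density of $P_1$.*

*(a) The vote distribution is exact on $[m,\infty)$ if and only if, for some real $b_1,\dots,b_m$,*
$$f(x)-f(1-x)=\sum_{j=1}^mb_j\sin2\pi jx\quad\text{almost everywhere on }[0,1].\tag{6.1}$$

*(b) The values of $p_1$ attained by such distributions form the interval $[\tau_m,1-\tau_m]$, and*
$$\frac1{2(m+1)}\le\tau_m\le\frac{\nu}{\pi(m+1)}.$$
*The lower bound, which is the threshold of relevance, is attained if and only if $m=1$.*

*Proof.* (a) Exactness means that $\mathbb E\psi(NP_1)=0$ for all integers $N>m$. By (2.2) and (2.3), this is equivalent to $\mathbb E\sin(2\pi NP_1)=0$ for all integers $N>m$. The function $D(x):=f(x)-f(1-x)$ is odd modulo $1$, and its $N$-th sine coefficient is $4\,\mathbb E\sin(2\pi NP_1)$. This gives (6.1).

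(b) Under (6.1),
$$p_1=\frac12+\frac12\int_0^1\Big(x-\frac12\Big)D(x)\,dx=\frac12-\sum_{j=1}^m\frac{b_j}{4\pi j},\qquad\int_0^1|D|\le2.$$
Conversely, a sine polynomial $D$ with $\int|D|=2$ arises from the probability density $\max(D,0)$. Hence
$$\tau_m=\frac12-\max_{\mathbf b\ne\mathbf 0}\ \frac{\sum_{j\le m}b_j/(2\pi j)}{\int_0^1\big|\sum_{j\le m}b_j\sin2\pi jx\big|\,dx},\tag{6.2}$$
and this value is attained. Symmetry and mixing give the whole interval.

For the upper bound, take an $\infty$-balanced variable $Z$ from Proposition 2.7 and put $P_1:=\{Z/(m+1)\}$. For every integer $N>m$,
$$\mathbb E\psi(NP_1)=\mathbb E\psi\big(NZ/(m+1)\big)=0.$$
Since $p_1\le\mathbb EZ/(m+1)$, the bound follows from Theorem 2(c).

The lower bound follows from Proposition 2.3. For $m=1$, it is attained by the density $\pi\sin2\pi x$ on $[0,\frac12]$, whose mean is $\frac14$. Suppose it is attained for some $m\ge2$. Then $\mathbb Es_1(m,\mathbf P)=0$, so $f$ vanishes almost everywhere above $1/(m+1)$. The sine polynomial (6.1) then vanishes on the nonempty interval $(\frac1{m+1},\frac m{m+1})$, and hence identically. This forces $p_1=\frac12$, a contradiction. ∎

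**Example 6.1.** For $m=2$, write the sine polynomial as $(a+b\cos2\pi x)\sin2\pi x$. The quotient in (6.2) becomes
$$\frac{a+b/4}{2\int_{-1}^1|a+by|\,dy}.$$
For $|b|\le|a|$ it is at most $5/16$. For $|b|\ge|a|$ it equals $|b|(4a+b)/(8(a^2+b^2))$, whose maximum is $(1+\sqrt{17})/16$. The threshold of exactness is therefore
$$\frac{7-\sqrt{17}}{16}\approx0.1798,$$
whereas the threshold of relevance is $1/6$. In a two-party system, a party with $17\%$ of the votes is thus relevant at every magnitude $k\ge2$, yet no vote distribution makes the formula exact at all of them.

## References

[1] D. Boratyn, W. Słomczyński, D. Stolicki, Seat allocation and seat bias under the Jefferson–D'Hondt method, arXiv:1805.08291 (revised version).

[2] D. Boratyn, D. Stolicki, Effect of electoral seat bias on political polarization: a computational perspective, arXiv:2602.08160.

[3] E. Carneiro, C. González-Riquelme, L. Oliveira, A. Olivo, S. Ombrosi, A. P. Ramos, M. Sousa, Sharp embeddings between weighted Paley–Wiener spaces, arXiv:2304.06442.

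[4] P. L. Chebyshev, Mémoire sur les nombres premiers, *J. Math. Pures Appl.* 17 (1852), 366–390.

[5] H. Davenport, On some infinite series involving arithmetical functions (II), *Quart. J. Math.* 8 (1937), 313–320.

[6] A. M. J. Davis, Waves in the presence of an infinite dock with gap, *J. Inst. Math. Appl.* 6 (1970), 141–156.

[7] M. Drton, U. Schwingenschlögl, Asymptotic seat bias formulas, *Metrika* 62 (2005), 23–31.

[8] J. Flis, W. Słomczyński, D. Stolicki, Pot and ladle: a formula for estimating the distribution of seats under the Jefferson–D'Hondt method, *Public Choice* 182 (2020), 201–227.

[9] L. Heinrich, F. Pukelsheim, U. Schwingenschlögl, On stationary multiplier methods for the rounding of probabilities and the limiting law of the Sainte-Laguë divergence, *Statistics & Decisions* 23 (2005), 117–129.

[10] P. Henrici, B. A. Troesch, L. Wuytack, Sloshing frequencies for a half-space with circular or strip-like aperture, *Z. Angew. Math. Phys.* 21 (1970), 285–318.

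[11] S. Janson, Asymptotic bias of some election methods, *Ann. Oper. Res.* 215 (2014), 89–136; arXiv:1110.6369.

[12] J. H. Loxton, J. W. Sanders, The kernel of a rule of approximate integration, *J. Austral. Math. Soc. Ser. B* 21 (1980), 257–267.

[13] F. Pukelsheim, *Proportional Representation: Apportionment Methods and Their Applications*, Springer, 2014.

[14] K. Schuster, F. Pukelsheim, M. Drton, N. R. Draper, Seat biases of apportionment methods for proportional representation, *Electoral Studies* 22 (2003), 651–676.

[15] N. Willis, C. H. Tan, C. Hohenegger, B. Osting, High spots for the ice-fishing problem with surface tension, arXiv:2111.10727.
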